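# What Contracting ReLU Networks Compute: Exact Polynomial-Size Realizations, with Applications to Control and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to polynomial changes in bit size, which maps are computed at equilibrium by ReLU firing-rate networks with rational weights and a diagonal-multiplier contraction certificate. First, we show that every Lyapunov diagonally stable network with $n$ neurons has the same equilibrium map as a symmetric network with $2n$ neurons that contracts at rate one. Second, we prove that a family of maps has such ReLU networks of polynomial size if and only if two conditions hold: the maps are continuous and piecewise affine with coefficients of polynomial bit length, and Boolean circuits approximate them at a cost polynomial in the family index and the number of accurate bits. The networks are exact at every real input, even when there are exponentially many affine pieces. Third, we obtain polynomial-size, strongly contracting realizations of constrained linear-quadratic predictive control laws with rational data, with no rank condition on the constraints. Finally, we show that feedforward networks obey the same characterization with one extra requirement, a common denominator of polynomial length. This gives an exponential gap in bit size between exact implicit and explicit representations. Our weights have polynomially many bits but may be exponentially large.

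## I. Introduction

*a) Motivation:* A contracting recurrent network forgets its initial state and settles to an equilibrium determined by its input. It therefore computes a function, which may serve as a feedback law, an optimization solver, or an implicit layer. Gokhale, Proskurnikov, Kawano and Bullo [1] organize the matrix inequalities that certify contraction into a hierarchy. They use the largest resulting set of weights to build parameter-efficient implicit models.

A hierarchy of weight sets does not tell a designer which functions are available. Three questions remain. Do asymmetric weights compute more than symmetric ones? Which functions have small contracting networks? What does recurrence add to feedforward computation? We answer these questions for exact computation by ReLU networks with fixed rational weights.

*b) Relevant Literature:* Symmetric networks have sharp contraction rates [2]. Lyapunov diagonal stability is weaker than the certificates of [1]. It makes implicit layers well posed [3], [4] and gives global exponential stability for constant inputs [5]. The expressive power of general implicit operators is studied in [6].

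Networks that solve sparse reconstruction and predictive control problems appear in [7]–[9]. When the underlying Gram matrix is singular, their global contraction guarantee has rate zero [7], [9].

Every continuous piecewise affine map has a feedforward ReLU representation [10]. The general size bounds, including those for predictive control, grow with the number of pieces [11], [12], which can be exponential. Hertrich and Sering [13] construct polynomial-size networks for maximum flows and minimum spanning trees. They ask which other efficiently solvable problems admit them. The difficulty is that algorithms branch, while a network is continuous. Simulation of discrete computations by symmetric networks [14] does not address this difficulty, and the weak-feedback embedding of feedforward networks [15] is exact only in a limit.

Our proofs use several existing ideas. The energy in Section III is a penalized complementarity gap, in the tradition of [16]–[18]. Section IV uses the Diophantine decomposition of Frank and Tardos [19]. Digit extraction, and the use of medians to repair its errors, are familiar from neural approximation theory [20].

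*c) Contributions:* First, we prove that symmetry and rate-one contraction cost only a factor of two in the number of neurons (Theorem 1). This holds for all monotone nonexpansive activations, provided the activations may be modified. ReLU needs no modification.

Second, we turn any sufficiently accurate Boolean approximation of a continuous piecewise affine map with rational coefficients into an exact contracting network (Theorem 3). The size is polynomial in the dimensions, the coefficient length and the circuit size. The main step is a branch-free implementation of the Frank–Tardos decomposition, which fails for only a few of its threshold settings at any input. This yields a necessary and sufficient condition for polynomial-size realizability (Theorem 9).

Third, we treat convex quadratic programs with rational data whose parameter enters the right-hand side of the constraints, or enters the cost through the range of the Hessian (Corollary 11). We also show that sufficiently fast networks can implement the feedback in the separation principle of [1], for globally Lipschitz systems (Corollary 13).

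Finally, we characterize polynomial-size feedforward networks with rational weights (Theorem 14). For exact computation, and up to polynomial overhead, the only operation that recurrence adds is division by an input-dependent integer.

Section II gives the definitions. Sections III and IV contain the realization theorems. Sections V and VI apply them to control and learning.

## II. Background

*Notation:* We write $\bar u=(u,1)$, $[z]_+=\max\{z,0\}$ and $\|x\|_P=\sqrt{x^\top Px}$. The *size* of a rational number is the total number of binary digits in its numerator and denominator. The size of a list of matrices is the sum of the sizes of their entries. Each occurrence of $\operatorname{poly}(\cdot)$ denotes some fixed polynomial.

### A. Contracting firing-rate networks

We consider
$$\dot x=-x+\Psi(Wx+B\bar u),\qquad y=Cx+D\bar u, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The activation $\Psi$ acts coordinatewise with slopes in $[0,1]$. Following [1], we call it MONE. A *ReLU network* has $\Psi=[\cdot]_+$, and its size is that of $(W,B,C,D)$.

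The network is *S-contracting* with rate $c>0$ if
$$\begin{bmatrix}-2(1-c)P&P+W^\top Q\\ P+QW&-2Q\end{bmatrix}\preceq0 \tag{2}$$
for some $P\succ0$ and diagonal $Q\succ0$. Trajectories with the same input then approach each other at rate $c$ in $\|\cdot\|_P$ [1, Theorem 12]. Multiplying (2) by $[I\ \ I]$ and its transpose gives
$$Q(I-W)+(I-W)^\top Q\succ0. \tag{3}$$

A network satisfying (3) for a diagonal $Q\succ0$ is *Lyapunov diagonally stable* (LDS), with *certificate* $Q$. It has a unique equilibrium $x^\star(u)$ for each $u$ [5, Proposition IV.2]. Differences of equilibria satisfy $\Delta x^\top Q(I-W)\Delta x\le\Delta x^\top QB\Delta\bar u$, so $x^\star$ is Lipschitz.

*Definition 1 (Equilibrium maps and network classes):* The *equilibrium map* of an LDS network is $u\mapsto Cx^\star(u)+D\bar u$. A network is *symmetric contracting* if $W=W^\top\preceq-I$. It is *feedforward* if $W$ is strictly lower triangular.

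A symmetric contracting network satisfies (2) with $P=-W$, $Q=I$ and $c=1$.

### B. Piecewise affine maps and Boolean circuits

For an integer $b\ge1$, let
$$\mathcal G_b=\{h/q:\ h\in\mathbb Z^{m+1},\ \|h\|_\infty\le2^b,\ q\in\{1,\dots,2^b\}\}.$$

*Definition 2 (Bit length of a map):* A function $f:\mathbb R^m\to\mathbb R$ is *$b$-bit piecewise affine* if it is continuous and, for each $u$, some $g\in\mathcal G_b$ satisfies $f(u)=g\cdot\bar u$. It has *common denominator* $q_0$ if $g$ can always be chosen in $\mathcal G_b\cap q_0^{-1}\mathbb Z^{m+1}$. For vector-valued maps, these terms apply to every component.

*Definition 3 (Boolean approximation):* A Boolean circuit *approximates $f$ to $t$ bits* if, given any $u\in(2^{-t}\mathbb Z)^m$ with $\|u\|_\infty\le2^t$, it returns a dyadic vector within $2^{-t}$ of $f(u)$ in each coordinate.

## III. A Symmetric Realization Principle

An LDS network need not be contracting in any constant Euclidean norm [1, Proposition 16]. Its equilibrium map, however, always belongs to a contracting network.

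**Theorem 1 (Symmetric realization).** Consider an LDS network with $n$ neurons, a MONE activation and certificate $Q$.

1. There is a symmetric contracting network with $2n$ neurons and a MONE activation that has the same equilibrium map.
2. If the original activation is ReLU, so is the new one. For rational data, the new network is computable in time polynomial in the size of $(W,B,C,D,Q)$.

*Proof:* Put $M=Q(I-W)$ and $J=[M\ \ {-I}]$. Choose $\mu>0$ with $M+M^\top\succeq2\mu I$. For $v=(x,w)\in\mathbb R^{2n}$, define
$$E(v)=x^\top w+\mu^{-1}\|Jv-QB\bar u\|_2^2.$$
Let $H$ be the Hessian of $E$. With $e=Jv$, so that $w=Mx-e$,
$$v^\top Hv=2x^\top Mx-2x^\top e+2\mu^{-1}\|e\|_2^2\ge\mu\|x\|_2^2+\mu^{-1}\|e\|_2^2.$$
Hence $H\succ0$. Choose $a>0$ with $aH\succeq2I$.

For $i\le n$, define the planar curves
$$\Gamma_i=\{(\Psi_i(z),\,Q_{ii}(z-\Psi_i(z))):z\in\mathbb R\},\qquad \Gamma_{n+i}=\{(-\omega,-\xi):(\xi,\omega)\in\Gamma_i\}.$$
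Each curve can be parametrized so that both coordinates are nondecreasing. Moreover, $(\xi,\omega)\mapsto\xi+a\omega$ maps each curve bijectively onto $\mathbb R$. Thus
$$\hat\Psi_j(\xi+a\omega)=\xi,\qquad(\xi,\omega)\in\Gamma_j,$$
defines a MONE activation. Consider the network
$$\dot v=-v+\hat\Psi(v-a\nabla E(v)). \tag{4}$$
Its synaptic matrix is $I-aH\preceq-I$, so it is symmetric contracting.

Let $x=x^\star(u)$, $z=Wx+B\bar u$ and $w=Q(x-z)$. Then $Jv=QB\bar u$, so $\nabla E(v)=(w,x)$. Also $(x_i,-w_i)\in\Gamma_i$ and $(w_i,-x_i)\in\Gamma_{n+i}$. Therefore $v$ is the unique equilibrium of (4), and the readout $Cx+D\bar u$ gives the original output.

For ReLU, every curve equals $\{\xi\ge0,\ \omega\le0,\ \xi\omega=0\}$, so $\hat\Psi=[\cdot]_+$. The bound $\lambda_{\min}(X)\ge\det X/(\operatorname{tr}X)^{k-1}$ for $k\times k$ matrices $X\succ0$ supplies rational $\mu$ and $a$ of polynomial size. ∎

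*Remark 2 (Relationship to the hierarchy of certificates):* Taking $a$ small instead gives $0\preceq I-aH\prec I$. This matrix satisfies the most restrictive certificate in [1, Table I], and hence all of them [1, Lemma 13 and Theorem 14]. For ReLU, the levels of that hierarchy therefore have the same equilibrium maps up to a doubling of the width, if no rate is prescribed.

## IV. Exact Realization of Piecewise Affine Maps

**Theorem 3 (Exact realization from a Boolean approximation).** There is an absolute integer constant $c_0$ with the following property. Given $f:\mathbb R^m\to\mathbb R^p$, assume:

- (A1) (Bounded bit length) The map $f$ is $b$-bit piecewise affine.
- (A2) (Approximability) A Boolean circuit with $S$ gates approximates $f$ to $t=c_0m^2(m+b)$ bits.

Then the following hold.

1. On all of $\mathbb R^m$, the map $f$ is the equilibrium map of a symmetric contracting ReLU network of size $\operatorname{poly}(m,p,b,S)$.
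2. If $f$ has a common denominator $q_0\le2^b$, then a feedforward ReLU network of size $\operatorname{poly}(m,p,b,S)$ also computes $f$ exactly.

Both networks can be constructed deterministically in time $\operatorname{poly}(m,p,b,S)$ from the circuit, $b$ and, in the second case, $q_0$.

The network will decompose its input into at most $m+1$ integer directions of decreasing weight. A Boolean computation handles each direction, using the magnitude of the remaining residual as its logical "one". The integer coefficients it produces then act on the unrounded real signals. We first build the components.

### A. Circuits with a variable logic level

A *divider* of width $L$ has real inputs $\rho,\beta_0,\dots,\beta_{L-1}$ and output $\lambda$, defined by
$$x_k=[\lambda-\beta_k]_+,\qquad\lambda=2^{-L}\Big(\rho+\sum_{k=0}^{L-1}2^kx_k\Big). \tag{5}$$
An *analog circuit* is an acyclic interconnection of rational linear gates, ReLU gates and dividers. Its size is the number of bits needed to list the gates, wires and coefficients. Minima, maxima and absolute values each need a constant number of gates.

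**Lemma 4 (Cascades).** An analog circuit has uniquely determined signals for every input. It computes the equilibrium map of an LDS ReLU network which, together with a certificate, can be constructed in polynomial time. If there are no dividers, this network is feedforward.

*Proof:* Eliminate the linear gates. The resulting coefficients are sums over paths of products of gate coefficients, so they have polynomial size. The matrix $W$ is block lower triangular. Its diagonal blocks are $0$ for a ReLU gate and $\mathbf1w^\top$ for a divider, where $w_k=2^{k-L}$.

Give these blocks the weights $Q_j=1$ and $Q_j=\operatorname{diag}(w)$, respectively. By the Cauchy–Schwarz inequality,
$$\operatorname{diag}(w)-ww^\top\succeq\Big(1-\sum_kw_k\Big)\operatorname{diag}(w)\succeq4^{-L}I.$$
Thus $Q_j(I-W_{jj})\succeq\mu I$ for all $j$, with $\mu\in(0,1]$ of polynomial size.

Let $\omega\ge1$ bound the absolute values of the entries of $W$. Put $\eta=\mu/(2n\omega)$ and $Q=\operatorname{diag}(\eta^{2j}Q_j)$. In the block variables $\xi_j=\eta^jx_j$, each off-diagonal term acquires a factor of at most $\eta$. Hence
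$$x^\top Q(I-W)x\ge(\mu-\eta n\omega)\|\xi\|_2^2=\tfrac\mu2\|\xi\|_2^2.$$
This proves (3), and uniqueness follows. ∎

Let $s\ge0$ be a signal. A bit is *held at level $s$* if it is represented by a signal equal to $0$ or $s$. An integer is held through the binary digits of its positive and negative parts.

**Lemma 5 (Arithmetic at level $s$).** Let $K=2^L$ and let $r$ be a real signal with $|r|\le Ks$. Analog circuits without constant inputs can perform the following operations exactly.

1. Evaluate a Boolean gate at level $s$, or transfer a bit to a level $s'\in[0,s]$, with constant size.
2. Form $kr$ from an integer $|k|<K$ held at level $s$, with size $\operatorname{poly}(L)$.
3. Form $r/e$ from an integer $1\le e<K$ held at level $s$, with size $\operatorname{poly}(L)$.

Only the third operation uses dividers.

*Proof:* AND, OR and NOT are $\min$, $\max$ and $\beta\mapsto s-\beta$. The transfer is $\beta\mapsto\min\{\beta,s'\}$.

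The signal $\max\{-K\beta,\min\{r,K\beta\}\}$ equals $0$ if $\beta=0$, and equals $r$ if $\beta=s$. Summing such signals with weights $\pm2^j$ gives $kr$.

For division, compute the digits $b_k$ of $e-1$ and set $\beta_k=Ksb_k$. For $0\le\rho\le Ks$, the values $\lambda=\rho/e$ and $x_k=(1-b_k)\lambda$ solve (5), since $\sum_k2^k(1-b_k)=2^L-e$. Apply this to $[r]_+$ and $[-r]_+$, and subtract. ∎

No continuous circuit can extract bits correctly at every input, so we track where extraction fails. Fix an integer $\ell$ and a threshold $0<\theta\le2^{-\ell}$. Given signals $|\xi|\le s$, set $\rho_0=\xi$ and, for $k=1,\dots,\ell$,
$$\beta_k=\min\{[\rho_{k-1}/\theta-s]_+,\,s\},\qquad\rho_k=2\rho_{k-1}+s-2\beta_k. \tag{6}$$
Comparison $k$ *fails* if $\theta s<\rho_{k-1}<2\theta s$. Otherwise $\beta_k\in\{0,s\}$.

**Lemma 6 (Conversion).** Let $s>0$. If no comparison fails, the bits $\beta_k$ encode a dyadic number $a$ with $|a-\xi/s|\le2^{1-\ell}$. If comparison $k$ is the first to fail, then $\rho_{k-1}=n_1\xi+n_2s$ for integers with $|n_1|+|n_2|\le2^\ell$.

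*Proof:* Before the first failure, either $\rho_{k-1}\le\theta s$ and $\rho_k=2\rho_{k-1}+s$, or $\rho_{k-1}\ge2\theta s$ and $\rho_k=2\rho_{k-1}-s$. This gives the second claim. By induction it also gives $-s\le\rho_k\le s+2^k\theta s$.

If there is no failure, then $|\rho_\ell|\le2s$ and
$$\xi/s=\sum_{k=1}^\ell2^{-k}(2\beta_k/s-1)+2^{-\ell}\rho_\ell/s.$$
Take $a$ to be the sum on the right. ∎

### B. Scales and linear pieces

The next lemma shows that a single input can defeat only a few widely separated thresholds.

**Lemma 7 (Few scales).** Let $z\in\mathbb R^d$ and let $\bar h\ge1$ be an integer. Put $R=(d\bar h)^d$, $\theta_j=(2R^2)^{-j}$ and
$$\mathcal V=\{|h\cdot z|:h\in\mathbb Z^d,\ \|h\|_\infty\le\bar h\}\setminus\{0\}.$$
At most $d^2$ of the intervals $(\theta_j,2\theta_j)$ contain a ratio of two elements of $\mathcal V$.

*Proof:* We may assume that $\mathcal V$ is nonempty. Let $\mu_1=\max\mathcal V$. Let $\mu_{k+1}$ be the largest element strictly below $\mu_k/R$, as long as one exists.

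Suppose this gives $d+1$ values $\mu_k=|h_k\cdot z|$. Cramer's rule provides a nontrivial integer relation $\sum_kn_kh_k=0$ with $|n_k|\le d!\,\bar h^d$. For the first $k$ with $n_k\ne0$,
$$\mu_k\le d!\,\bar h^d\sum_{l>k}\mu_l<\frac{d\,d!\,\bar h^d}{R}\,\mu_k\le\mu_k,$$
a contradiction.

Thus at most $d$ intervals $[\mu_k/R,\mu_k]$ cover $\mathcal V$. The ratios are covered by at most $d^2$ intervals, each with endpoint ratio $R^2$. Points in two different intervals $(\theta_j,2\theta_j)$ differ by a factor greater than $R^2$. Each covering interval therefore meets at most one of them. ∎

Now let $f$ be scalar and satisfy (A1)–(A2). Define
$$d=m+1,\qquad N=2d\,4^b,\qquad\bar q=2^{d^2}(4N)^d,\qquad\Omega=2N\bar q. \tag{7}$$
For $z=(z',\tau)$ with $\tau>0$, put $F(z)=\tau f(z'/\tau)$. This is a continuous selection of the linear functions $g\cdot z$ with $g\in\mathcal G_b$. Restricting to line segments gives
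$$|F(z)-F(y)|\le2^b\|z-y\|_1.$$
Hence $F$ extends continuously to $\tau=0$, where it remains such a selection.

**Lemma 8 (Sampling a linear piece).**

1. Suppose $z$ has positive last coordinate and $F(z)=g\cdot z$ with $g\in\mathcal G_b$. Suppose that $\operatorname{sign}(h\cdot y)\in\{0,\operatorname{sign}(h\cdot z)\}$ for all $h\in\mathbb Z^d$ with $\|h\|_1\le N$. Then $y$ is in the domain of $F$, and $F(y)=g\cdot y$.
2. For a suitable $c_0$, a Boolean circuit with $S+\operatorname{poly}(d,b)$ gates computes $F(y)$ exactly at every integer point $y$ of the domain with $\|y\|_\infty\le\Omega^d$.

*Proof:* Taking $h$ to be the last unit vector shows that $y$ is in the domain. The difference of any two elements of $\mathcal G_b$ is a positive multiple of an integer vector $h$ with $\|h\|_1\le N$. The sign of the corresponding linear form is constant on the half-open segment $[z,y)$. So two pieces agree either everywhere on this segment or nowhere on it. By connectedness, $F$ agrees with the piece $g$ along the segment. Continuity extends the equality to $y$.

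For the second claim, write $y=(y',\tau_0)$ and put $\tau=\tau_0+2^{-3b-3}$. Then
$$|F(y)-\tau f(y'/\tau)|\le2^{-2b-3}.$$
By (7), we can choose $c_0$ so that $2^t\ge d\,\Omega^d2^{3b+4}$. Round $y'/\tau$ toward zero to the input grid, apply the circuit of (A2), and multiply by $\tau$. The additional error is at most $2\Omega^dd\,2^{b-t}\le2^{-2b-3}$. Since $F(y)$ has denominator at most $2^b$, Lemma 16(2) recovers it exactly. ∎

### C. Proof of Theorem 3

Treating components separately, we may assume $p=1$. Let $z=\bar u$, so that $f(u)=F(z)$. Set
$$\ell=\lceil\log_2(8N\bar q)\rceil,\qquad\bar h=2^\ell(2\bar q)^d.$$
Take $\theta_1,\dots,\theta_{2d^2+1}$ from Lemma 7. These thresholds have polynomial size and are at most $2^{-\ell}$. We build one analog circuit, called a *run*, for each of them.

*Step 1: Construction of a run.* A run has $d$ stages. Stage $i$ receives real vectors $z_i,r_i\in\mathbb R^d$ and the bits of integer vectors $v_1,\dots,v_{i-1}$. Initially $z_1=r_1=z$.

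The stage forms $s_i=\|z_i\|_\infty$ and transfers the received bits to level $s_i$. It applies (6) to each coordinate of $z_i$, obtaining a dyadic vector $a_i$. A Boolean circuit at level $s_i$ then computes the following data, using Lemmas 8 and 16.

- (a) An integer $1\le q_i\le\bar q$ and a vector $v_i\in\mathbb Z^d$ with $\|q_ia_i-v_i\|_\infty\le1/(4N)$.
- (b) For $k\le i$, the points $y_k=\Omega y_{k-1}+v_k$, with $y_0=0$, and the numbers $\gamma_k=F(y_k)-\Omega F(y_{k-1})$.
- (c) For $k\le i$, a rational vector $g_k$ with $g_k\cdot v_l=\gamma_l$ for all $l\le k$. We set $g_0=0$.
- (d) For $k\le i+1$, an integer $d\times d$ matrix $A_k$ whose rows generate the lattice $\{h\in\mathbb Z^d:h\cdot v_l=0\text{ for all }l<k\}$. Zero rows are allowed, and $A_1=I$.
- (e) An integer matrix $T_i$, an integer vector $\alpha_i$ and an integer $e_i\ge1$ with
$$A_{i+1}=T_iA_i,\qquad g_i-g_{i-1}=A_i^\top\alpha_i/e_i.$$

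Each stage recomputes (b)–(d) from the vectors $v_l$ by the same deterministic algorithms. Consequently, different stages agree on these data, and bit lengths do not accumulate from stage to stage.

Finally, the stage uses Lemma 5 to form
$$z_{i+1}=q_iz_i-s_iv_i,\qquad r_{i+1}=T_ir_i,\qquad o_i=(\alpha_i\cdot r_i)/e_i. \tag{8}$$
The run outputs $\sum_io_i$. In Steps 2–4 we assume that none of its comparisons fails, and show that the output is $F(z)$.

*Step 2: The decomposition terminates.* If $s_i>0$, Lemma 6 and (a) give
$$\|q_iz_i/s_i-v_i\|_\infty\le\frac1{4N}+\bar q\,2^{1-\ell}\le\frac1{2N}. \tag{9}$$
Thus $\|v_i\|_\infty\le\bar q$ and $s_{i+1}\le s_i/(2N)$. In particular, the bit transfers are valid.

If a coordinate of $z_i/s_i$ belongs to $\{0,\pm1\}$, the corresponding difference in (9) is an integer, and therefore zero. So $z_{i+1}$ has strictly smaller support than $z_i$. Let $\kappa\le d$ be the last index with $s_\kappa>0$. Then $z_{\kappa+1}=0$, and
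$$z\in\operatorname{span}\{v_1,\dots,v_\kappa\}. \tag{10}$$

*Step 3: All samples lie on one piece.* Let $h\in\mathbb Z^d$ with $\|h\|_1\le N$. For $i\le\kappa$,
$$q_i\,h\cdot z_i=s_i\,h\cdot v_i+h\cdot z_{i+1},\qquad|h\cdot z_{i+1}|\le s_i/2.$$
Hence $h\cdot z$ has the sign of the first nonzero integer among $h\cdot v_1,\dots,h\cdot v_\kappa$. It vanishes if they all vanish.

Also $y_k=\sum_{l\le k}\Omega^{k-l}v_l$ and $|h\cdot v_l|\le\Omega/2$. So $h\cdot y_k$ has the sign of the first nonzero integer among $h\cdot v_1,\dots,h\cdot v_k$, and vanishes if there is none. Moreover $\|y_k\|_\infty\le\Omega^d$. Both parts of Lemma 8 therefore apply to $y_k$.

Fix $g\in\mathcal G_b$ with $F(z)=g\cdot z$. We obtain $F(y_k)=g\cdot y_k$, and hence
$$\gamma_k=g\cdot v_k\qquad(k\le\kappa). \tag{11}$$
Thus the systems in (c) are solvable. The systems in (e) are solvable because the lattices are nested and $g_i-g_{i-1}$ is orthogonal to $v_1,\dots,v_{i-1}$. By (11) and Lemma 16, all data in (a)–(e) have size $\operatorname{poly}(d,b)$.

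*Step 4: The output is exact.* The rows of $A_i$ annihilate $v_1,\dots,v_{i-1}$, so (8) gives
$$A_iz_i=q_1\cdots q_{i-1}A_iz.$$
It follows that $\|A_iz\|_\infty\le2^{\operatorname{poly}(d,b)}s_i$. This bound allows bits at the possibly tiny level $s_i$ to act on $A_iz$.

Choose $K=2^{\operatorname{poly}(d,b)}$ larger than the resulting bounds on all integers in (a)–(e), on $\|A_iz\|_\infty/s_i$, and on $|\alpha_i\cdot A_iz|/s_i$. By induction, Lemma 5 applies to every operation in (8), and $r_i=A_iz$ for $i\le\kappa+1$.

By (10), $r_{\kappa+1}=0$. In the later stages the real vectors and the transferred bits are all zero, so these stages output zero. Therefore
$$\sum_io_i=\sum_{i\le\kappa}(g_i-g_{i-1})\cdot z=g_\kappa\cdot z=g\cdot z=F(z),$$
where the third equality follows from (10) and (11).

*Step 5: Most runs succeed.* Suppose that run $j$ has a failed comparison. Consider the first one, say in stage $i$. Then $s_i>0$, and the earlier stages operate as in Step 2.

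Each $s_k$ is a coordinate of $z_k$ up to sign. By (8), every coordinate of $z_i$, and $s_i$ itself, equals $h\cdot z$ for an integer vector with $\|h\|_\infty\le(2\bar q)^d$. By Lemma 6, the argument $\rho$ of the failed comparison has the same form with $\|h\|_\infty\le\bar h$. Thus
$$\rho,s_i\in\mathcal V,\qquad\rho/s_i\in(\theta_j,2\theta_j).$$
The set $\mathcal V$ is the same for all runs. By Lemma 7, at most $d^2$ runs fail at any given $z$.

*Step 6: Assembly.* Failed runs still have well-defined outputs, by Lemma 4. At least $d^2+1$ of the $2d^2+1$ outputs equal $F(z)$, so their median equals $F(z)$. A sorting circuit of minima and maxima computes this median.

We now have an analog circuit of size $\operatorname{poly}(m,b,S)$ that computes $f$ on all of $\mathbb R^m$. Lemma 4 and Theorem 1 give the first claim.

For the second claim, choose $g\in q_0^{-1}\mathbb Z^d$ in Step 3. The systems in (c) then have solutions in $q_0^{-1}\mathbb Z^d$, which Lemma 16(3) finds. The vector $q_0(g_i-g_{i-1})$ belongs to the lattice generated by the rows of $A_i$. We may therefore take $e_i=q_0$ in (e). Division by this constant is a linear gate, so no divider is needed, and Lemma 4 gives a feedforward network.

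Every part of both constructions takes polynomial time. ∎

### D. Necessary and sufficient conditions

*Definition 4 (Tractable families):* A sequence of maps $f_\nu:\mathbb R^{m_\nu}\to\mathbb R^{p_\nu}$ is *tractable* if:

- each $f_\nu$ is $b_\nu$-bit piecewise affine, with $m_\nu,p_\nu,b_\nu\le\operatorname{poly}(\nu)$;
- for all $\nu$ and $t$, some Boolean circuit with $\operatorname{poly}(\nu,t)$ gates approximates $f_\nu$ to $t$ bits.

**Theorem 9 (Expressive power of contracting ReLU networks).** For a sequence of maps $(f_\nu)$, the following are equivalent.

1. The $f_\nu$ are equilibrium maps of symmetric contracting ReLU networks of size $\operatorname{poly}(\nu)$.
2. The $f_\nu$ are equilibrium maps of S-contracting ReLU networks whose weights and multipliers $Q$ have size $\operatorname{poly}(\nu)$.
3. The $f_\nu$ are equilibrium maps of LDS ReLU networks whose weights and certificates have size $\operatorname{poly}(\nu)$.
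4. The sequence is tractable.

*Proof:* Section II-A gives $1\Rightarrow2\Rightarrow3$. Theorem 1 gives $3\Rightarrow1$, and Theorem 3 gives $4\Rightarrow1$.

For $1\Rightarrow4$, the equilibrium equation is the optimality condition of
$$\min_{x\ge0}\ \tfrac12x^\top(I-W)x-x^\top B\bar u.$$
This program is solvable in polynomial time for rational $u$ by Lemma 16(4), which yields the approximating circuits. The solution is continuous in $u$. On its support $\mathcal I$, it equals $((I-W)_{\mathcal I\mathcal I})^{-1}(B\bar u)_{\mathcal I}$. Cramer's rule bounds the bit length of these pieces. ∎

*Remark 10 (Settling time and conditioning):* For a constant input, a symmetric contracting network satisfies
$$\|x(t)-x^\star\|_2\le\|W\|_2^{1/2}e^{-t}\|x(0)-x^\star\|_2.$$
The networks in Theorem 9 therefore reduce the error by a factor $\epsilon$ within time $\operatorname{poly}(\nu)+\ln(1/\epsilon)$. Their weights and condition numbers may be exponentially large. We claim no bound on their sensitivity to weight errors or on the cost of simulating them.

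## V. Applications to Control Design

### A. Optimization-based feedback laws

Consider the parametric program
$$\min_\zeta\ \tfrac12\zeta^\top\Sigma\zeta+(Gu+c)^\top\zeta\quad\text{subject to}\quad A\zeta\le E\bar u. \tag{12}$$

**Corollary 11 (Strongly contracting solvers).** Let the data of (12) be rational, and assume:

- (A1) $\Sigma\succeq0$ and $\operatorname{Im}G\subseteq\operatorname{Im}\Sigma$.
- (A2) A minimizer exists for at least one $u$.

Then a symmetric contracting ReLU network outputs the minimizer of least Euclidean norm at every $u$ for which (12) is feasible. Its size is polynomial in the size of the data.

*Proof:* Let $\sigma(u)$ be the least $\sigma\ge0$ for which $A\zeta\le E\bar u+\sigma\mathbf1$ is feasible, and relax the constraints by this amount. This leaves feasible instances unchanged.

A feasible convex quadratic program attains its minimum unless some direction $\delta$ satisfies $A\delta\le0$, $\Sigma\delta=0$ and $(Gu+c)^\top\delta<0$. By (A1), this condition does not depend on $u$. By (A2), it fails. So the relaxed problem has a least-norm minimizer $f(u)$ for every $u$.

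Its minimizers are exactly the feasible points that share the values of $\Sigma\zeta$ and $c^\top\zeta$ with any one minimizer. Thus three successive convex programs produce $f(u)$: one for $\sigma(u)$, one for a minimizer, and one for the least-norm minimizer. Lemma 16(4) evaluates them in polynomial time.

Once the active sets are fixed, their joint optimality conditions are linear in $u$ and in all primal and dual variables. Lemma 17 therefore shows that $f$ is piecewise affine with polynomial bit length. Apply Theorem 3. ∎

*Remark 12 (Scope):* With $\Sigma\succ0$, the corollary covers constrained linear-quadratic predictive control, with size polynomial in the horizon and the data. It also covers linear programs with a parametric right-hand side, and the LASSO with any rational dictionary and fixed rational penalty. Neither independent constraints nor unique multipliers are required.

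### B. Observer-based implementation

An exact realization introduces no steady-state error when it replaces a static feedback law.

**Corollary 13 (Output feedback through a network).** Let $f$ be the equilibrium map of a symmetric contracting ReLU network. Let the plant field $\Phi$, the output map $h$ and the observer field $\Lambda$ be globally Lipschitz. As in [1, Theorem 3], assume:

- (A1) $\dot x=\Phi(x,f(x))$ is contracting with a positive rate and has equilibrium $x_e$.
- (A2) $\dot\xi=\Lambda(\xi,u,y)$ is contracting with a positive rate, uniformly in $u$ and $y$.
- (A3) $\Lambda(x,u,h(x))=\Phi(x,u)$ for all $x$ and $u$.

For all sufficiently small $\varepsilon>0$, the system
$$\dot x=\Phi(x,u),\quad\dot\xi=\Lambda(\xi,u,h(x)),\quad\varepsilon\dot v=-v+[Wv+B\bar\xi]_+,\quad u=Cv+D\bar\xi$$
has a globally exponentially stable equilibrium with $x=\xi=x_e$.

*Proof:* Let $v^\star(\xi)$ be the equilibrium of the network. Let $V_1,V_2,V_3$ be the norms of $\xi-x$, $x-x_e$ and $v-v^\star(\xi)$, each in the corresponding contraction norm. The assumptions give constants $a,c>0$, independent of $\varepsilon$, such that the upper Dini derivatives satisfy
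$$D^+V_1\le-cV_1,\qquad D^+V_2\le-cV_2+a(V_1+V_3),$$
$$D^+V_3\le-\varepsilon^{-1}V_3+a(V_1+V_2+V_3).$$
The last inequality uses the Lipschitz continuity of $v^\star$ and the fact that $\dot\xi$ vanishes at the equilibrium. The comparison matrix is Metzler. It is Hurwitz once $\varepsilon^{-1}>a+a^2/c$. ∎

## VI. Applications in Machine Learning

In the analog circuit of Section IV, feedback occurs only inside the dividers. This identifies what implicit layers add to explicit ones.

**Theorem 14 (Implicit versus explicit networks).**

1. A sequence $(f_\nu)$ is computed exactly by rational feedforward ReLU networks of size $\operatorname{poly}(\nu)$ if and only if it is tractable and each $f_\nu$ has a common denominator with $\operatorname{poly}(\nu)$ bits.
2. For each $L\ge3$, there is a symmetric contracting ReLU network with $2L$ neurons and size $\operatorname{poly}(L)$ whose equilibrium map requires size at least $2^L$ in every rational feedforward ReLU network, regardless of depth.

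*Proof:* Let $\Delta$ be the product of the denominators of all weights in a feedforward network. Then $\log_2\Delta$ is at most its size. For a fixed activation pattern, each output coefficient is a sum over paths, and no path uses a weight twice. Hence $\Delta$ is a common denominator. The same expansion bounds the numerators, and forward evaluation takes polynomial time. This proves necessity in the first claim. Sufficiency is Theorem 3(2), after enlarging $b$ if needed.

For the second claim, apply Lemma 4 and Theorem 1 to the divider (5). Its output solves
$$\lambda+\sum_k2^k\min\{\lambda,\beta_k\}=\rho.$$
For each $\mathcal I\subseteq\{0,\dots,L-1\}$, there is a nonempty open set of inputs on which $\beta_k>\lambda$ for $k\in\mathcal I$ and $\beta_k<\lambda$ otherwise. On this set,
$$\frac{\partial\lambda}{\partial\rho}=\Big(1+\sum_{k\in\mathcal I}2^k\Big)^{-1}.$$
Thus all the slopes $1,1/2,\dots,1/2^L$ occur. For any feedforward network computing this map, $\Delta$ must be divisible by $\operatorname{lcm}(1,\dots,2^L)$. The bound $\operatorname{lcm}(1,\dots,k)\ge2^k$ for $k\ge7$ [21] gives $\log_2\Delta\ge2^L$. ∎

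*Remark 15 (Consequences and limits):* The first claim gives polynomial-size feedforward networks for the optimal value of every linear $0/1$ optimization problem that is solvable in polynomial time, as a function of its real cost vector. An example is maximum-weight matching [22], which belongs to the line of questions in [13].

The second claim concerns exact representation and bit size. It gives no lower bound for approximation, or for the number of neurons when arbitrary real weights are allowed.

## VII. Conclusion

For ReLU networks with rational weights, a contraction certificate imposes no restriction on exact computation beyond a polynomial overhead. Every tractable family of piecewise affine maps has symmetric realizations that contract at rate one, and every certified family of polynomial size is tractable. Feedforward networks reach the same maps exactly when the pieces have a short common denominator.

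Three questions remain open. The first is which maps can be realized when the weights and the certificate must also be well conditioned. The second is whether Corollary 11 extends to irrational data, with a neuron count polynomial in the dimensions alone. The third is whether a similar characterization holds for the input-dependent weights of [1], whose equilibrium maps need not be piecewise affine.

## Appendix: Algorithmic and Polyhedral Results

**Lemma 16 (Known polynomial-time algorithms).** Each of the following tasks takes deterministic polynomial time, and hence has efficiently constructible Boolean circuits of polynomial size.

1. Given $a\in\mathbb Q^d$ and a rational $\epsilon\in(0,1)$, find $v\in\mathbb Z^d$ and an integer $1\le q\le2^{d(d+1)/4}\epsilon^{-d}$ with $\|qa-v\|_\infty\le\epsilon$ [23].
2. Given $a\in\mathbb Q$ and an integer $k\ge1$, find the fraction with denominator at most $k$ at distance less than $1/(2k^2)$ from $a$, if it exists. Such a fraction is unique [24, Chapter 6].
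3. Given a rational linear system, find a rational solution and an integer solution whenever they exist, and find a basis of the integer kernel [24, Chapters 3 and 5].
4. Find an exact minimizer of a convex quadratic program with rational data, if one exists [25].

**Lemma 17 (Polyhedral graphs).** Suppose that the graph of $f:\mathbb R^m\to\mathbb R^p$ is a finite union of coordinate projections of polyhedra, each described by a rational system of size at most $\sigma$. Then $f$ is $b$-bit piecewise affine with $b\le\operatorname{poly}(\sigma)$.

*Proof:* Each nonempty projection is a polyhedron contained in a graph. It is therefore the graph of an affine map over a polyhedral domain. The domains with nonempty interior form a finite closed cover of $\mathbb R^m$, so $f$ is continuous.

Each original polyhedron is generated by points and rays of size $\operatorname{poly}(\sigma)$ [24, Theorem 10.2]. A piece with full-dimensional domain therefore contains $m+1$ rational points of polynomial size whose inputs are affinely independent. Cramer's rule bounds its coefficients. ∎

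## References

[1] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning," arXiv:2604.15238, 2026.

[2] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo, "Euclidean contractivity of neural networks with symmetric weights," *IEEE Control Systems Letters*, vol. 7, 2023.

[3] E. Winston and J. Z. Kolter, "Monotone operator equilibrium networks," *NeurIPS*, 2020.

[4] M. Revay, R. Wang, and I. R. Manchester, "Lipschitz bounded equilibrium networks," arXiv:2010.01732, 2020.

[5] W. Retnaraj, S. Betteti, F. Bullo, and J. Cortés, "Global stability certificates for asymmetric firing-rate networks," arXiv:2612.15707, 2026.

[6] J. Liu, L. Ding, S. Osher, and W. Yin, "Expressive power of implicit models: Rich equilibria and test-time scaling," preprint, 2025.

[7] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo, "Positive competitive networks for sparse reconstruction," *Neural Computation*, vol. 36, 2024.

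[8] J. Gill and J. S. Li, "Firing rate neural network implementations of model predictive control," arXiv:2603.25959, 2026.

[9] N. Ramesh, R. Drummond, P. R. Baldivieso-Monasterios, M. Jones, and Y. Nie, "Model predictive control on analogue hardware: A dual-flow approach," arXiv:2611.15934, 2026.

[10] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," *ICLR*, 2018.

[11] K.-L. Chen, H. Garudadri, and B. D. Rao, "Improved bounds on neural complexity for representing piecewise linear functions," *NeurIPS*, 2022.

[12] B. Karg and S. Lucia, "Efficient representation and approximation of model predictive control laws via deep learning," *IEEE Transactions on Cybernetics*, vol. 50, 2020.

[13] C. Hertrich and L. Sering, "ReLU neural networks of polynomial size for exact maximum flow computation," *IPCO*, 2023.

[14] J. Šíma and P. Orponen, "Continuous-time symmetric Hopfield nets are computationally universal," *Neural Computation*, vol. 15, 2003.

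[15] X. Xie and H. S. Seung, "Equivalence of backpropagation and contrastive Hebbian learning in a layered network," *Neural Computation*, vol. 15, 2003.

[16] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

[17] N. Ghoussoub, *Self-dual Partial Differential Systems and Their Variational Principles*. Springer, 2009.

[18] F. Gu, A. Askari, and L. El Ghaoui, "Fenchel lifted networks: A Lagrange relaxation of neural network training," *AISTATS*, 2020.

[19] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[20] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM Journal on Mathematical Analysis*, vol. 53, 2021.

[21] M. Nair, "On Chebyshev-type inequalities for primes," *American Mathematical Monthly*, vol. 89, 1982.

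[22] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *Journal of Research of the National Bureau of Standards*, vol. 69B, 1965.

[23] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Mathematische Annalen*, vol. 261, 1982.

[24] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[25] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, 1980.
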